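\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\mach}{\mathcal{R}}
\newcommand{\dpa}{\mathfrak{D}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\bnd}{\mathrm{bound}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\twoexp}{\textup{\textsc{2ExpTime}}}

\title{Optimal Strategies in Visibly Pushdown Limit Games\\ with Imperfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted limit games on pushdown arenas in which the controller observes calls and returns, while the state, the stack content and the nonnegative weights may be hidden from her. We prove that optimal deterministic strategies are computable and that finiteness of the optimal value is \twoexp-complete. This depends on the liveness requirement built into limit games. Dropping it yields consumption games, for which we prove finiteness undecidable on the same arenas, even with weights $0$ and $1$ and without recharging.
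\end{abstract}

\section{Introduction}

In reactive synthesis, a controller is computed as a winning strategy in a game against the environment. For a recurrence property, such as returning again and again to a state without open requests, winning is a weak guarantee: one also wants each return to be cheap. Murano, Rubin, and Zimmermann~\cite{MRZ} capture this by \emph{weighted limit games}. A play must have infinitely many prefixes in a given regular language, and its value is the largest weight accumulated between two such prefixes. They compute optimal strategies on finite arenas with perfect information.

They also propose to lift each of these two restrictions. Both extensions are natural for controlling software, which has a call stack and private variables. On infinite arenas a new question appears. An example in~\cite{MRZ} shows that, already with one counter, the controller may win without being able to guarantee any finite value. So there are three outcomes to tell apart: she wins with a finite value, she wins only with an infinite value, or she does not win.

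We lift both restrictions at once. Our arenas are pushdown systems in which the controller notices when a procedure is called and when it returns. Everything else may be hidden, including the stack content, the weights, and whether the current prefix satisfies the specification. Some assumption of this kind is necessary. If the stack operations are hidden too, a blind controller can be asked to spell a word that a given nondeterministic pushdown automaton rejects, so even winning is undecidable. Throughout, strategies are deterministic and are evaluated on their worst play from a given initial configuration.

Our contributions are the following.
\begin{enumerate}
\item The optimal value and an optimal strategy are computable. The strategy is implemented by a pushdown automaton.
\item Deciding whether the optimal value is finite is \twoexp-complete. In particular, the three outcomes above can be told apart in doubly exponential time.
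\item A finite optimal value is at most triply exponential in the size of the game, times the largest weight. Three exponentials are necessary.
\item A consumption game asks for the same bound on the weights, but does not require that the specification is ever met again. On our arenas, the existence of such a bound is undecidable, even for the total weight of a play with weights $0$ and $1$.
\item As a by-product, finiteness of the value is undecidable for limit games with \emph{perfect} information on trees generated by recursion schemes of order two.
\end{enumerate}

Thus, the liveness version of the problem is decidable and the safety version is not. The two differ only on plays that end in an infinite sequence of edges of weight zero. The fourth result also shows that the first two cannot follow from a general decidability theorem for bounded counters on these arenas.

Two special cases were known to be decidable: winning without regard to weights~\cite{LMS}, and finiteness of the value under perfect information~\cite{BCKPV}. Our complexity lower bound is a standard application of~\cite{LLS,Reif}. Section~\ref{sec-related} gives the sources of the other techniques we use.

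\section{Definitions}

\paragraph*{Arenas}
A \emph{visibly pushdown arena with imperfect information}, or arena for short, is a tuple $\arena=(Q,q_I,\Gamma,A,O,\Delta,w,c)$. It has finite sets $Q$ of states, $\Gamma$ of stack symbols, $A$ of actions and $O$ of observations, and an initial state $q_I$. Each observation is a \emph{call}, a \emph{return}, or \emph{internal}. A \emph{letter} is an element of $\Sigma=A\times O$ and is classified like its observation. The set $\Delta$ consists of transitions $(q,s,\gamma,q')$ with $s\in\Sigma$, where $\gamma\in\Gamma$ for calls and returns and $\gamma=\varepsilon$ otherwise. Finally, $w\colon\Delta\to\nats$ is a weight function and $c\colon Q\to C$ is a coloring.

Configurations are pairs in $Q\times\Gamma^*$. The transition $(q,s,\gamma,q')$ leads from $(q,u\gamma)$ to $(q',u)$ if $s$ is a return, and from $(q,u)$ to $(q',u\gamma)$ otherwise. We require that every configuration has an enabled transition for every action.

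A \emph{run} $\rho$ is a sequence of consecutive transitions starting in $(q_I,\varepsilon)$, and a \emph{play} is an infinite run. We write $q_j$ for the state at position $j$, i.e., after $j$ transitions, and $\rho[i,j]$ for the part between positions $i$ and $j$. The \emph{trace} of $\rho$ is its sequence $s_1s_2\cdots$ of letters. A word is a trace if it is the trace of some run. By K\"onig's Lemma, an infinite word is a trace if all its prefixes are.

\paragraph*{Strategies}
In each round, Player~$0$ picks an action, Player~$1$ picks an enabled transition with that action, and Player~$0$ learns only its observation. Accordingly, a strategy is a map $\sigma\colon\Sigma^*\to A$. A trace is consistent with $\sigma$ if the action of each $s_{j+1}$ is $\sigma(s_1\cdots s_j)$. A run is consistent with $\sigma$ if its trace is. Every finite consistent run extends to a consistent play.

A deterministic visibly pushdown automaton~\cite{AM} over $\Sigma$ pushes one symbol on a call, pops one on a return, and does not access its stack otherwise. Its transition function may be partial. A \emph{pushdown strategy} is one whose action after a consistent trace is a function of the state that such an automaton reaches on this trace.

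\section{Weighted Limit Games with Imperfect Information}

A regular weighted limit game $\game$ consists of an arena and a DFA over $C$. As in~\cite{MRZ}, we take the product of the two. So we assume from now on that there is a set $F\subseteq Q$ such that the DFA accepts the colors of a run if and only if the run ends in $F$. Let $|\game|=|Q|+|\Gamma|+|\Sigma|+|\Delta|$, and let $W$ be the largest weight. Weights are encoded in binary.

A play $\rho$ is winning if it visits $F$ infinitely often. Its value is
\[
\val(\rho)=\sup_{j\in\nats}\ \min\{w(\rho[j,j'])\mid j'>j,\ q_{j'}\in F\},
\]
where $\min\emptyset=\infty$. The value $\val(\sigma)$ of a strategy is the supremum of the values of its consistent plays. We put $\val(\game)=\min_\sigma\val(\sigma)$ and call $\sigma$ optimal if it attains the minimum.

In Example~\ref{ex-bits} and in the proof of Lemma~\ref{lem-lower}, we tacitly let Player~$1$ give up at any time, by an internal transition into a sink in $F$. This ensures that some transition is always enabled.

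\begin{example}\label{ex-bits}
Player~$1$ pushes a marker and then any number of bits, using states in $F$. He may then pop the bits, using states outside $F$. Before each pop Player~$0$ guesses the bit, and afterwards she observes it. A wrong guess has weight $1$ and everything else has weight $0$. Popping the marker restarts the game.

Every play is winning. If the bits are observed when they are pushed, the value is $0$. If they are hidden, the value is $\infty$, as for every strategy and every length some bit string makes all guesses wrong. If they are hidden but all bits on the stack must be equal, the value is $1$.
\end{example}

Our main result reads as follows.

\begin{theorem}\label{thm-main}
The following hold for regular weighted limit games $\game$ on visibly pushdown arenas with imperfect information.
\begin{enumerate}
\item Player~$0$ has an optimal pushdown strategy. Such a strategy and $\val(\game)$ are computable.
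\item Deciding whether $\val(\game)<\infty$ is \twoexp-complete.
\item If $\val(\game)$ is finite, then $\val(\game)\le 2^{2^{2^{\mathrm{poly}(|\game|)}}}\cdot W$. There are games of size polynomial in $n$, with unit weights, whose value is finite and at least $2^{2^{2^n}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Player~$0$ has a winning strategy if and only if the value is finite once all weights are set to $0$. Hence two applications of the second item distinguish the three outcomes from the introduction.
\end{remark}

The difficulty is that many runs share a trace, and each has accumulated its own weight since its own last visit to $F$. When a procedure returns, weights collected before the call are combined with weights collected during it. Section~\ref{sec-cons} shows that this mechanism can simulate counter machines. We use liveness to cut a trace into phases in which only one unwinding of the stack has to be measured (Subsection~\ref{sub-phases}). We then characterize finite values by a condition that mentions no bound (Subsection~\ref{sub-cert}). All lemmas are proved in the appendix.

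\subsection{Decomposing Traces into Phases}\label{sub-phases}

Fix a trace $s_1s_2\cdots$. It determines the stack height $\hgt(t)$ at each position $t$. The \emph{entry} $\ent(t)$ is the least $e\le t$ such that all heights from $e$ to $t$ are at least $\hgt(t)$. This is the position where the current procedure started. The \emph{local state} of a run at $t$ is $(q_{\ent(t)},q_t)\in X$, where $X=Q\times Q$.

Position $0$ is a \emph{breakpoint}. If $b$ is a breakpoint, the next one is the least $t>b$, if any, such that every run with trace $s_1\cdots s_t$ visits $F$ at a position in $\{b+1,\dots,t\}$. A \emph{phase} extends from one breakpoint to the next, or forever if there is none.

A position $t$ is a \emph{drop} if it is not a breakpoint and $\hgt(t)<\hgt(j)$ for all $j$ with $b\le j<t$, where $b$ is the last breakpoint before $t$. Every phase has finitely many drops. Breakpoints and drops are called \emph{checkpoints}, and a \emph{block} is an interval $[k,t]$ between consecutive checkpoints. In a block, all heights before $t$ are at least $\hgt(k)$.

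Let $[k,t]$ be a block that ends in a drop. Its \emph{profile} is the set of all $(x,\beta,x')\in X\times\{0,1\}\times X$ for which some run $\rho$ with trace $s_1\cdots s_t$
\begin{itemize}
\item has local state $x$ at $k$ and local state $x'$ at $t$,
\item avoids $F$ at positions $k+1,\dots,t$, and
\item satisfies $\beta=\min\{1,w(\rho[k,t])\}$.
\end{itemize}
A \emph{thread} in a sequence $P_1P_2\cdots$ of subsets of $X\times\{0,1\}\times X$ is a finite or infinite sequence of triples $(x_{i-1},\beta_i,x_i)\in P_i$ with consecutive indices $i$. It may start at any index. Its cost is $\sum_i\beta_i$.

The infinite sequences with a thread of infinite cost are recognized by a nondeterministic B\"uchi automaton with $O(|X|)$ states. By determinization~\cite{Piterman}, we obtain in exponential time a deterministic parity automaton $\dpa$ accepting exactly the sequences \emph{without} such a thread. Its transitions carry priorities in $\{0,\dots,d-1\}$, where $d\in O(|X|)$ is even. It accepts if the largest priority seen infinitely often is even.

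We restart $\dpa$ at every breakpoint and feed it the profile of the block just completed at every drop. The \emph{priority} of a position $t>0$ is $d$ if $t$ is a breakpoint, the priority of the transition taken by $\dpa$ if $t$ is a drop, and $0$ otherwise.

\begin{lemma}\label{lem-monitor}
One can construct in exponential time a deterministic visibly pushdown automaton with priorities on its transitions that can read exactly the traces of $\game$, and whose $t$-th transition on a trace carries the priority of position $t$.
\end{lemma}

We call this automaton the \emph{monitor}. The next lemma translates finite values into a property of priorities. Its proof glues the runs witnessing the triples of a thread into one run, which is possible because each drop leaves a procedure that contains the preceding blocks of its phase.

\begin{lemma}\label{lem-count}
If $\val(\sigma)<\infty$, then there is a $B\ge2$ such that the priority sequence of every infinite trace consistent with $\sigma$ has the following properties.
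\begin{enumerate}
\item It contains $d$ infinitely often.
\item For every odd $p$, each infix without a priority above $p$ contains $p$ fewer than $B$ times.
\end{enumerate}
\end{lemma}

\subsection{Computing Optimal Strategies from Certificates}\label{sub-cert}

Let $M$ be the set of states and $Z$ the stack alphabet of the monitor. A partial map $\kappa\colon M\times Z^*\to A$ induces a graph $G_\kappa$. Its edges are the steps of the monitor that start in a configuration $v$ in the domain of $\kappa$ and read a letter with action $\kappa(v)$. We call $\kappa$ a \emph{certificate} if it satisfies three conditions.
\begin{description}
\item[(C1)] The domain of $\kappa$ contains the initial configuration and the target of every edge of $G_\kappa$.
\item[(C2)] Every infinite path $v_0\to v_1\to\cdots$ in $G_\kappa$ has an edge of priority $d$.
\item[(C3)] On every \emph{backward} infinite path $\cdots\to v_{-1}\to v_0$ in $G_\kappa$, the largest priority occurring infinitely often is even.
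\end{description}
The first two conditions make Player~$0$ win. Intuitively, the third forbids a costly stretch of unwinding that could be repeated on ever higher stacks.

\begin{lemma}\label{lem-complete}
If $\val(\game)<\infty$, then there is a certificate.
\end{lemma}

A certificate is \emph{regular of size $r$} if there is a DFA over $Z$ with $r$ states such that $\kappa(m,z)$, and whether it is defined, depends only on $m$ and on the state $[z]$ that the DFA reaches on $z$. The three conditions can be checked by a two-way automaton on the tree $Z^*$, which gives the following.

\begin{lemma}\label{lem-regular}
In doubly exponential time one can decide whether a certificate exists and, if so, compute a regular one of size $2^{2^{\mathrm{poly}(|\game|)}}$.
\end{lemma}

A certificate defines a strategy $\sigma_\kappa$: run the monitor and apply $\kappa$ to its configuration. By (C1) this is defined on all consistent traces, and we extend it arbitrarily to other words. If $\kappa$ is regular, then $\sigma_\kappa$ is a pushdown strategy, as $[z]$ can be kept in the state, saved at calls, and restored at returns.

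For a regular certificate, (C2) bounds the length of all blocks. This is where liveness is used. Condition (C3) then bounds the number of blocks of positive weight between two visits to $F$.

\begin{lemma}\label{lem-sound}
Let $\kappa$ be a regular certificate of size $r$ and let $H=|M|\cdot r$. Then
\[\val(\sigma_\kappa)\le(2H|X|+4)\cdot2^H\cdot W.\]
\end{lemma}

Lemmas~\ref{lem-complete}, \ref{lem-regular} and~\ref{lem-sound} show that the value is finite if and only if a certificate exists. They yield the upper bounds in the second and third item of Theorem~\ref{thm-main}.

Now consider the first item. If $\val(\game)=\infty$, then every strategy is optimal. Otherwise, for $N\in\nats$, let $\game_N$ be the game that stores in its state the weight accumulated since the last visit to $F$, or since the start. A transition that would raise this number above $N$ is redirected to a sink outside $F$. Any other transition into $F$ sets the number back to $0$. All weights of $\game_N$ are $0$. A strategy has finite value in $\game_N$ if and only if it has value at most $N$ in $\game$. We test $N=0,1,2,\dots$ in turn. The first $N$ for which $\game_N$ has a certificate is $\val(\game)$, and a regular certificate for $\game_N$ gives an optimal pushdown strategy. By the bound on the value, this takes at most five-fold exponential time.

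The following lower bounds complete the proof of Theorem~\ref{thm-main}.

\begin{lemma}\label{lem-lower}
Deciding $\val(\game)<\infty$ is \twoexp-hard, even for unit weights. Moreover, there are games with unit weights and of size polynomial in $n$ whose value is finite and at least $2^{2^{2^n}}$.
\end{lemma}

\section{Consumption Games with Imperfect Information}\label{sec-cons}

Limit games are compared in~\cite{MRZ} to consumption games~\cite{BCKN}, where weights drain a battery that is recharged at each visit to $F$. The capacity needed by a play is
\[
\capa(\rho)=\sup\{w(\rho[j,j'])\mid j<j'\text{ and }q_i\notin F\text{ for all }j<i<j'\}.
\]
We define $\capa(\sigma)$ and $\capa(\game)$ as for values. If $\rho$ visits $F$ infinitely often, then $\capa(\rho)=\val(\rho)$. If all weights are positive, this equality holds for all plays, so Theorem~\ref{thm-main} applies to capacities. Weight zero changes the picture.

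\begin{theorem}\label{thm-undec}
For visibly pushdown arenas with imperfect information, it is undecidable whether $\capa(\game)<\infty$. This holds even if all weights are $0$ or $1$ and $F=\emptyset$, so that the capacity of a play is its total weight.
\end{theorem}

A \emph{reset machine} $\mach$ has a finite set $L$ of locations, an initial location $\ell_I$, counters $1,\dots,n$ over $\nats$, and instructions $(\ell,\mathrm{op},i,\ell')$. The operation increments counter $i$, resets it to $0$, or decrements it, the last being possible only if it is positive. Let $\bnd(\mach)$ be the supremum of the counter values in configurations reachable from $(\ell_I,\vec0)$. It is undecidable whether $\bnd(\mach)<\infty$. This is the boundedness problem for Petri nets with reset arcs~\cite{DFS}, with each net transition split into single instructions.

Nonnegative weights cannot implement a decrement. Instead, we let Player~$1$ produce a replacement value in a recursive call. Player~$0$ may refuse the replacement as not smaller, but then she has to accept the opposite substitution.

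\subsection{The Exchange Game}\label{sub-exchange}

The \emph{exchange game} of $\mach$ has perfect information. A position is a nonempty stack of \emph{frames}, each of which is an element of $L\times\nats^n$. Initially the only frame is $(\ell_I,\vec0)$. We write $x[i\leftarrow a]$ for the vector $x$ with its $i$-th entry replaced by $a$. In each round Player~$1$ makes one of four moves. The last two require at least two frames, and there $(\ell^*,y)$ denotes the top frame and $(\ell,x)$ the one below it.
\begin{description}
\item[Step.] Apply an increment or reset instruction of $\mach$ to the top frame.
\item[Call.] Push the frame $(\ell_I,\vec0)$.
\item[Return.] Replace the two top frames by $(\ell^*,y)$.
\item[Offer.] Name an instruction $(\ell,\mathrm{dec},i,\ell')$. If Player~$0$ \emph{accepts}, the two top frames are replaced by $(\ell',x[i\leftarrow y_i])$. If she \emph{refuses}, they are replaced by $(\ell^*,y[i\leftarrow x_i])$.
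\end{description}
No move tests or compares counters.

\begin{lemma}\label{lem-exchange}
Let $N\in\nats$. Player~$0$ has a strategy keeping all counters in the exchange game at most $N$ if and only if $\bnd(\mach)\le N$.
\end{lemma}

For one direction, she accepts exactly if $y_i<x_i$. For the other, we extract from an arbitrary strategy a finite set of frames that Player~$1$ can reproduce inside further calls. The values at the boundary of this set form a scale for each counter. Increments and offers move along the scale by one mark, so $\mach$ can be simulated on the marks.

\subsection{Hiding the Counters}

To prove Theorem~\ref{thm-undec}, we build an arena whose observations are the moves of the exchange game, including the answers to offers. Steps are internal, calls are calls, and the other two moves are returns. An action is a set of decrement instructions, and an offer is accepted if and only if its instruction belongs to the current action. The arena stores the locations of the frames, but not their counters.

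Each run carries one hidden token, which is initially \emph{free}. Just before any move, and as part of the same transition, Player~$1$ may put a free token on a counter of the top frame. From then on the token follows the value it marks, through increments and when it is copied by a return or an offer. If that value is reset or discarded, the run enters a sink, which loops with weight $0$ and a separate observation. Incrementing the marked counter has weight $1$. All other transitions have weight $0$.

Formally, the states other than the sink are the pairs in $L\times\{\mathrm{free},\mathrm{below},1,\dots,n\}$, and the stack symbols are the pairs in $L\times\{\mathrm{none},1,\dots,n\}$. A call in state $(\ell,i)$ pushes $(\ell,i)$ and leads to $(\ell_I,\mathrm{below})$. A call in state $(\ell,\mu)$ with $\mu\in\{\mathrm{free},\mathrm{below}\}$ pushes $(\ell,\mathrm{none})$ and leads to $(\ell_I,\mu)$. At a return or an offer, the state and the popped symbol reveal the locations of the two top frames and which of their counters, if any, is marked. This suffices to perform the move.

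Strategies in this arena induce strategies in the exchange game and vice versa, and every run follows a play of the exchange game until it enters the sink. Up to that point, its weight is $0$ if the token is free, and otherwise at most the value of the marked counter. Conversely, take a counter with a positive value at some point of a play. Follow this value back to the increment that changed it from $0$ to $1$, and place the token just before that increment. The weight of the resulting run equals the value of the counter.

Hence, with $F=\emptyset$, Lemma~\ref{lem-exchange} gives $\capa(\game)=\bnd(\mach)$. This proves Theorem~\ref{thm-undec}.

\subsection{Limit Games on Recursion Schemes}\label{sub-schemes}

A recursion scheme of order two can store the counters of the exchange game as terms and let Player~$1$ inspect one of them afterwards. Then neither hidden information nor weight zero is needed. We refer to~\cite{BCCP} for the definitions of schemes and of alternating B-automata. A tree is read as an arena with perfect information by letting the label of a node determine its owner and its membership in $F$, and by adding self-loops at the leaves.

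\begin{corollary}\label{cor-schemes}
For limit games with perfect information and unit weights on trees generated by (unsafe) recursion schemes of order two, it is undecidable whether the value at the root is finite, even if every play is winning. Hence model checking these schemes against alternating B-automata is undecidable.
\end{corollary}

Barozzini, Clemente, Colcombet, and Parys~\cite{BCCP} prove the latter problem decidable for safe schemes and ask about unsafe ones. Schemes of order one are safe, so the order in Corollary~\ref{cor-schemes} cannot be lowered.

\section{Related Work}\label{sec-related}

For pushdown arenas with perfect information, Carayol and Hague~\cite{CH} compute optimal strategies in reachability games, and Chatterjee and Fijalkow~\cite{CF} solve games with finitary and $\omega B$ conditions. Uniform bounds on counters can be decided with the two-way cost automata of Blumensath et al.~\cite{BCKPV}; see also~\cite{BCCP}. In all these works, Player~$0$ knows the one play that is being measured.

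Pushdown systems with imperfect information have been studied with qualitative objectives. Aminof et al.~\cite{ALMSV} and Maubert, Murano, and Serre~\cite{MMS} obtain decidability when the stack content is visible. Bozzelli~\cite{Bozzelli} considers module checking when only the stack height is visible, which is our assumption. Without weights, our games are visibly pushdown games~\cite{LMS} played on traces. We are not aware of earlier results on optimal or bounded weights with a hidden stack content.

Energy games are undecidable under imperfect information when the initial credit is not given~\cite{DDGRT}, and on pushdown arenas~\cite{AAHMKT}. Those results use weights of both signs, whereas in Theorem~\ref{thm-undec} the accumulated weight never decreases.

Our proof of Theorem~\ref{thm-main} builds on several known ideas. The monitor combines the summaries of Alur and Madhusudan~\cite{AM} with the breakpoints of Miyano and Hayashi~\cite{MH}. Vanden Boom~\cite{VB} cuts plays into slices in a similar way for B\"uchi games with counters. Replacing a bound by an $\omega$-regular condition, and recovering it by pumping a finite witness, comes from Boja\'nczyk~\cite{Boj} and from Colcombet and Fijalkow~\cite{ColF}. The counter in the proof of Lemma~\ref{lem-complete} follows~\cite{BJW}, and playing as if it had its worst possible value follows~\cite{CL}. What we add is the reduction of all hidden runs to a single sequence of profiles per phase, and its verification along backward paths.

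\section{Conclusion}

We have shown how to play weighted limit games optimally on pushdown arenas with imperfect information, provided that calls and returns are observed. Finiteness of the value is \twoexp-complete, and it becomes undecidable when the liveness requirement is removed.

Our algorithm for the exact value searches through all bounds, and we do not expect its running time to be optimal. The precise complexity of that problem remains open. So does the treatment of randomized strategies, and of limit conditions combined with an additional parity condition.

\appendix
\section{Appendix}

\subsection{Proofs Omitted in Subsection~\ref{sub-phases}}

Both proofs use the following \emph{replacement property}. The part of a run between $\ent(t)$ and $t$ never inspects the stack it starts with, and it ends with that same stack. So it can be replaced by the corresponding part of any run with the same first $t$ letters and the same local state at $t$. The result is again a run, with an unchanged trace.

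\subsubsection{Proof of Lemma~\ref{lem-monitor}}

\begin{proof}
The \emph{type} of a transition is $2$ if its target is in $F$, and otherwise the minimum of $1$ and its weight. For a run $\rho$, let $\tau[i,j]$ be the largest type in $\rho[i,j]$, with $\tau[i,i]=0$.

Consider a trace $s_1\cdots s_t$ with last breakpoint $b\le t$, last checkpoint $k\le t$, and $e=\ent(t)$. The \emph{record} of a run with this trace is
\[(q_e,\ q_k,\ q_t,\ \tau[b,t],\ \tau[k,t],\ \tau[e,t]).\]
The state of the monitor consists of the set of these records, two bits telling whether $b\ge e$ and whether $k\ge e$, and the state of $\dpa$. There are $2^{\mathrm{poly}(|Q|)}$ states. Initially, the only record is $(q_I,q_I,q_I,0,0,0)$ and both bits are true.

On reading $s_{t+1}$, the monitor first computes \emph{provisional} records and bits. These refer to position $t+1$ and its entry, but still to the old $b$ and $k$.
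\begin{itemize}
\item If $s_{t+1}$ is internal, it extends each record by each transition from $q_t$ with this letter. The bits do not change.
\item If $s_{t+1}$ is a call, it does the same, except that the first component becomes $q_{t+1}$, the last becomes $0$, and both bits become false. It pushes its old state and $s_{t+1}$.
\item If $s_{t+1}$ is a return, it pops its state from position $e-1$ and the letter $s_e$. Here $\ent(t+1)=\ent(e-1)$. By the replacement property, the runs with trace $s_1\cdots s_{t+1}$ are exactly the concatenations, with matching states, of four pieces: a run with trace $s_1\cdots s_{e-1}$, a transition with letter $s_e$ pushing some $\gamma$, the part from $e$ to $t$ of a run with trace $s_1\cdots s_t$, and a transition with letter $s_{t+1}$ popping $\gamma$. So the monitor goes through all matching combinations of a popped record, a call transition, a current record, and a return transition.

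Let $i\in\{b,k,\ent(e-1)\}$. If $i\ge e$, the data about position $i$ are in the current record. Otherwise $i$ had the same role at position $e-1$, so they are in the popped record, and $\tau[i,t]$ is the maximum of $\tau[i,e-1]$, the type of the call, and $\tau[e,t]$. The bits tell which case applies. Taking the return transition into account yields the provisional record. Each provisional bit is the disjunction of the current bit and the popped bit.
\end{itemize}

If there is no provisional record, the word is not a trace and the transition is undefined. Otherwise, $t+1$ is a breakpoint if and only if $\tau[b,t+1]=2$ in all provisional records.

The least height from $b$ to $t$ is $\hgt(k)$, and $\hgt(k)=\hgt(t)$ holds if and only if $k\ge e$. Hence, if $t+1$ is not a breakpoint, it is a drop if and only if $s_{t+1}$ is a return and $k\ge e$. In this case $\ent(k)=e$, so the local state at $k$ is $(q_e,q_k)$. The profile is then read off the combinations above that have $\tau[k,t+1]\le1$. This determines the priority and the next state of $\dpa$.

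Finally, if $t+1$ is a checkpoint, the monitor overwrites $q_k$ by $q_{t+1}$, the type starting at $k$ by $0$, and the bit for $k$ by true. If it is a breakpoint, it also overwrites the type starting at $b$ by $0$ and the bit for $b$ by true. We apply these rules to all states and stack symbols, whether reachable or not.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-count}}

\begin{proof}
Let $N=\val(\sigma)$ and fix an infinite trace consistent with $\sigma$. Every run on a prefix of this trace is consistent with $\sigma$.

Suppose there is a last breakpoint $b$. For every $t>b$, some run with trace $s_1\cdots s_t$ avoids $F$ after position $b$. K\"onig's Lemma yields a consistent play that avoids $F$ after $b$. Its value is $\infty$, a contradiction. This proves the first property.

Next, we show that every thread in the profiles of one phase has cost at most $N$. Let the thread be $(x_{i-1},\beta_i,x_i)_{1\le i\le h}$, and let $[k_{i-1},k_i]$ be the corresponding blocks. We construct runs $\rho_i$ with trace $s_1\cdots s_{k_i}$ that have local state $x_i$ at $k_i$, avoid $F$ after $k_0$, and satisfy $w(\rho_i[k_0,k_i])\ge\beta_1+\dots+\beta_i$.

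Let $\rho_1$ be a witness for the first triple. Given $\rho_i$, take a witness for the next triple and replace its part from $\ent(k_i)$ to $k_i$ by that of $\rho_i$. This is allowed, as both have local state $x_i$ at $k_i$. Since $k_i$ and $k_{i+1}$ are drops of the same phase, we have $\ent(k_{i+1})\le\ent(k_i)\le k_0$. So the new run contains all of $\rho_i[k_0,k_i]$ and still has local state $x_{i+1}$ at $k_{i+1}$. We take it as $\rho_{i+1}$. The run $\rho_h$ extends to a consistent play of value at least $\sum_i\beta_i$, so this sum is at most $N$.

For the second property, define the associative product
\[P\cdot P'=\{(x,\max\{\beta,\beta'\},x'')\mid(x,\beta,x')\in P,\ (x',\beta',x'')\in P'\}.\]
Suppose an infix without priorities above the odd $p$ contains $p$ at $B$ positions. These positions are drops of one phase. Color each pair $t<t'$ of them by the states of $\dpa$ at $t$ and at $t'$, together with the product of the profiles between them. By Ramsey's Theorem, if $B$ is large enough in terms of $N$ and $\game$, there are $N+3$ positions all of whose pairs have the same color. Then $\dpa$ is in the same state at all of them, and the common product $E$ satisfies $E\cdot E=E$.

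Let $u$ be the sequence of profiles of the phase up to the first of these positions, and $v$ the sequence between the first two. The largest priority that $\dpa$ sees infinitely often on $uv^\omega$ is $p$. So $uv^\omega$ has a thread of infinite cost. This thread has the same $x\in X$ at two boundaries between copies of $v$ with positive cost in between. Hence $(x,1,x)$ belongs to a power of $E$, that is, to $E$. Using this triple between each two consecutive positions of the $N+3$ chosen ones gives a thread of cost at least $N+2$ in the phase, a contradiction.
\end{proof}

\subsection{Proofs Omitted in Subsection~\ref{sub-cert}}

\subsubsection{Proof of Lemma~\ref{lem-complete}}

\begin{proof}
Let $\sigma$ have finite value and let $B$ be as in Lemma~\ref{lem-count}. Consider the following game with perfect information on pairs $(v,a)$, where $v$ is a reachable configuration of the monitor and $a\in\nats$ is a counter. Player~$0$ picks an action, and Player~$1$ picks a step of the monitor with this action. Such a step exists, since every trace can be extended with every action. If the step has priority $p$, the counter becomes
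\[f_p(a)=B^p\cdot\bigl(\lfloor a/B^p\rfloor+(p\bmod 2)\bigr).\]
Player~$0$ wins if the counter is always below $B^d$ and priority $d$ occurs infinitely often.

She wins from the initial configuration with counter $0$ by following $\sigma$. Indeed, for odd $p$, the $p$-th digit of the counter in base $B$ counts the occurrences of $p$ since the last larger priority, and all other digits are $0$. By Lemma~\ref{lem-count}, no carry ever occurs.

Let $U$ be the set of all $v$ such that she wins from some pair $(v,a)$, and let $g(v)<B^d$ be the largest such $a$. By K\"onig's Lemma, each winning strategy from $(v,g(v))$ sees priority $d$ within a bounded number of steps. Choose one for which this number is least. Call the number $\delta(v)$, and let $\kappa(v)$ be the first action of that strategy.

Let $v\to v'$ be an edge of $G_\kappa$ with priority $p$. The remainder of the chosen strategy wins from $(v',f_p(g(v)))$. Hence $v'\in U$, which gives (C1), and
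\begin{equation}\label{eq-progress}
g(v')\ge f_p(g(v)).
\end{equation}
If $p=0$, then $f_p$ is the identity. So in this case either $g(v')>g(v)$, or $g(v')=g(v)$ and $\delta(v')<\delta(v)$.

Suppose an infinite path avoids priority $d$. It starts in a reachable configuration, so it describes the end of a trace with a last phase. That phase has finitely many drops, so eventually all priorities are $0$. From then on, $g$ is nondecreasing and bounded, hence eventually constant. After that $\delta$ decreases forever, which is impossible. This gives (C2).

Suppose the largest priority occurring infinitely often on a backward infinite path is an odd $p$. Then some finite path has no priority above $p$ and has $B^d$ edges of priority $p$. For $p'<p$ we have $f_{p'}(a)\ge B^p\lfloor a/B^p\rfloor$. By~\eqref{eq-progress}, the number $\lfloor g(v)/B^p\rfloor$ therefore never decreases along this path, and it increases at every edge of priority $p$. This contradicts $g<B^d$ and gives (C3).
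\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-regular}}

We use the following form of a theorem of Vardi~\cite{Vardi}. Consider a two-way alternating parity automaton on $\Lambda$-labelings of the tree $Z^*$. Let $h$ bound $|Z|$, the number of states, and the size of each transition formula. Then emptiness is decidable in time $2^{\mathrm{poly}(h)}\cdot\mathrm{poly}(|\Lambda|)$. If the language is nonempty, one obtains within this time an accepted labeling that is computed by a finite automaton with $2^{\mathrm{poly}(h)}$ states.

\begin{proof}
Encode $\kappa$ by labeling each node $z$ with its last letter, or a root marker, and with the partial map $m\mapsto\kappa(m,z)$. A two-way automaton at node $z$ with $m$ in its state represents the configuration $(m,z)$. It can follow a step of the monitor in either direction by staying, moving to a child, or moving to the parent after checking the last letter.

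Our automaton branches only universally. It checks that the initial configuration is in the domain of $\kappa$, visits all nodes, and verifies the last-letter labels. At each configuration in the domain it starts two processes.

The forward process follows all outgoing edges of $G_\kappa$ and rejects if a target is outside the domain. Otherwise it accepts after an edge of priority $d$ and continues after any other edge. Its infinite branches are rejecting. This checks (C1) and (C2).

The backward process moves to the source of each step of the monitor that enters the current configuration, remembering the transition used. There it accepts if the step is not an edge of $G_\kappa$, and otherwise continues with the priority of the step. This checks (C3).

The automaton accepts exactly the encodings of certificates. The parameter $h$ is polynomial in the size of the monitor, and $|\Lambda|$ is exponential in it. The claim follows from Lemma~\ref{lem-monitor} and Vardi's theorem.
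\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-sound}}

\begin{proof}
The \emph{kind} of a configuration $(m,z)$ is $(m,[z])$. There are at most $H$ kinds. A path is \emph{above} $z$ if all its stacks have the prefix $z$. We use the following \emph{shift property}: if $[z]=[z']$, then replacing the prefix $z$ by $z'$ turns a path of $G_\kappa$ above $z$ into a path of $G_\kappa$ with the same priorities. It holds because the monitor never inspects $z$ along the path and $[zy]=[z'y]$ for all $y$.

\emph{Blocks are short.} For $v=(m,z)$ in the domain of $\kappa$, let $\lambda(v)$ be the maximal length of a path in $G_\kappa$ that starts in $v$, is above $z$, and avoids priority $d$. It is finite by (C2) and K\"onig's Lemma. By the shift property it depends only on the kind of $v$, so $\lambda$ takes at most $H$ values.

Suppose $\lambda(v)>0$ and take a longest path. If it starts with an internal step to $v_1$, then $\lambda(v)=1+\lambda(v_1)$. Otherwise it starts with a call to some $v_1$, continues above the stack of $v_1$, and possibly returns to some $v_2$ with stack $z$ and continues from there. Then $\lambda(v)\le2+\lambda(v_1)+\lambda(v_2)$, where the last term is omitted if there is no $v_2$. In all cases $\lambda(v_i)<\lambda(v)$, because a path counted by $\lambda(v_i)$ can be prefixed with the part from $v$ to $v_i$. By induction, the $i$-th smallest value of $\lambda$ is at most $2^i-2$.

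On a trace consistent with $\sigma_\kappa$, the monitor follows a path in $G_\kappa$. A block without its last step avoids priority $d$ and is above its first stack. Thus every block has length at most $2^H$.

\emph{Few blocks have positive weight.} Let $\rho$ be a play consistent with $\sigma_\kappa$. By (C2) its trace has infinitely many breakpoints, and $\rho$ takes a transition into $F$ in every phase. Fix a position $j$ and let $j'>j$ be least with $q_{j'}\in F$. The transitions of $\rho[j,j']$ belong to at most two phases.

Call a block $[k,t]$ \emph{inner} if $t$ is a drop and $j\le k<t<j'$. At most four other blocks contain a transition of $\rho[j,j']$: one that starts before $j$, one that ends at or after $j'$, and two that end in a breakpoint. So it suffices to show that $\rho$ has positive weight on at most $H|X|$ inner blocks of each phase.

Suppose not. Then two such blocks of one phase end at drops $t<t'$ where the monitor's configurations have the same kind and $\rho$ has the same local state $x$. Let $u$ be the sequence of profiles of the phase up to $t$, and $v$ the sequence from $t$ to $t'$. All blocks between $t$ and $t'$ are inner, and $\rho$ has positive weight on the last one. So $\rho$ yields a thread through $v$ from $x$ to $x$ of positive cost. Therefore $\dpa$ rejects $uv^\omega$. As the state of $\dpa$ is part of the state of the monitor, it is the same after $u$ and after $uv$. Hence the largest priority on the path $\pi$ of the monitor from $t$ to $t'$ is odd.

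Since $t'$ is a drop, $\pi$ leads from some $(m,zy)$ to $(m,z)$ and is above $z$. We have $[zy]=[z]$, and thus $[zy^i]=[z]$ for all $i$. The shift property turns $\pi$ into paths from $(m,zy^{i+1})$ to $(m,zy^i)$, for all $i$, with the same priorities. Together they form a backward infinite path that violates (C3).

Altogether, $w(\rho[j,j'])\le(2H|X|+4)\cdot2^H\cdot W$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem-lower}}

\begin{proof}
Alternating machines with a stack and a polynomially bounded work tape accept exactly the languages in \twoexp~\cite{LLS}. We may assume that the input is initially on the work tape, that each step pushes or pops at most one symbol, and that the stack is read only by deterministic popping steps, which never meet an empty stack.

We simulate such a machine on a given input as in~\cite{Reif}. In the first round Player~$1$ secretly selects a tape cell. The arena maintains the machine's stack, its control state, its head position, and the index and content of the selected cell. In each later round, Player~$0$ announces the symbol under the head and resolves existential choices, and Player~$1$ resolves universal choices. The observation is the machine transition taken. An illegal choice, or a false announcement about the selected cell, leads to a sink outside $F$, and so does rejection. Acceptance leads to a sink that is the only state in $F$. All weights are $1$, and the arena has polynomial size.

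If the machine accepts, Player~$0$ can announce truthfully and follow a finite accepting computation tree, so the value is finite. Conversely, a strategy of finite value never makes a false announcement while simulating the machine. Indeed, up to the first one the trace does not depend on the selected cell, so some consistent run has selected the cell concerned and enters the losing sink. Hence such a strategy describes an accepting computation tree, and its value is at least the depth of that tree. This proves hardness.

For the second claim, apply the construction to a machine that runs the following procedure once and then accepts. The procedure existentially pushes a numeral of $2^n$ bits and then branches universally. One branch checks that the numeral is the successor of the numeral below it, or zero if there is none, and halts. To do so, it universally picks a bit position, pops both numerals, and verifies that they differ at this position exactly if all less significant bits of the lower numeral are $1$. The other branch calls the procedure twice unless the numeral consists of ones only, and then pops the numeral and returns.

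This needs $O(n)$ tape cells. The machine accepts, and every accepting computation tree has a branch that traverses a complete binary tree of calls with $2^{2^n}$ levels. This branch has length at least $2^{2^{2^n}}$.
\end{proof}

\subsection{Proofs Omitted in Section~\ref{sec-cons}}

\subsubsection{Proof of Lemma~\ref{lem-exchange}}

We order frames with the same location componentwise and write $\mathbf e_i$ for the $i$-th unit vector.

\begin{proof}
Suppose $\bnd(\mach)\le N$, and let Player~$0$ accept an offer exactly if $y_i<x_i$. We claim that every frame lies below a reachable configuration of $\mach$. Steps preserve this because increments and resets are monotone, and calls and returns preserve it trivially. After a refusal, the new frame lies below $(\ell^*,y)$. For an accepted offer, let $(\ell,\hat x)\ge(\ell,x)$ be reachable. Then $\hat x_i\ge x_i>y_i\ge0$, so $(\ell',\hat x-\mathbf e_i)$ is reachable and lies above $(\ell',x[i\leftarrow y_i])$. Hence all counters stay at most $N$.

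Conversely, let $\sigma$ be any strategy that keeps all counters at most $N$. It may depend on the whole history.

\emph{A stable set of frames.} Let $h$ be a finite play consistent with $\sigma$ that is empty or ends with a call. An extension of $h$ is \emph{balanced} if it is consistent with $\sigma$, ends with as many frames as $h$, and never has fewer frames after the end of $h$. This includes $h$ itself. Let $D(h)$ be the downward closure of the set of top frames at the ends of balanced extensions of $h$. It is a subset of the finite set $L\times\{0,\dots,N\}^n$. Fix $h$ such that $D=D(h)$ is minimal under inclusion.

Let $h'$ be a balanced extension of $h$ followed by a call. Appending a return to a balanced extension of $h'$ gives a balanced extension of $h$ with the same top frame. So $D(h')\subseteq D$, and $D(h')=D$ by minimality.

The set $D$ contains $(\ell_I,\vec0)$. It is closed under increment and reset instructions, since these are monotone and Player~$1$ may apply them. Moreover, for all $(\ell,x),(\ell^*,y)\in D$ and every instruction $(\ell,\mathrm{dec},i,\ell')$,
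\begin{equation}\label{eq-exchange}
(\ell',x[i\leftarrow y_i])\in D\qquad\text{or}\qquad(\ell^*,y[i\leftarrow x_i])\in D.
\end{equation}
To see this, take a balanced extension of $h$ ending in a frame above $(\ell,x)$, and append a call to obtain $h'$. As $D(h')=D$, some balanced extension of $h'$ ends in a frame above $(\ell^*,y)$. Now let Player~$1$ make the offer and let $\sigma$ answer it. The result is a balanced extension of $h$ whose top frame lies above one of the two frames in~\eqref{eq-exchange}.

\emph{Simulating the machine.} For each counter $i$ and each $a\in\nats$, define
\[
\Theta_i=\{x_i\mid(\ell,x)\in D,\ (\ell,x+\mathbf e_i)\notin D\},\qquad
\rk_i(a)=|\{\theta\in\Theta_i\mid\theta<a\}|.
\]
We claim that for every reachable configuration $(\ell,u)$ of $\mach$ there is a frame $(\ell,x)\in D$ with $u_i\le\rk_i(x_i)$ for all $i$. As $\rk_i(x_i)\le x_i\le N$, this implies $\bnd(\mach)\le N$.

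The claim holds for $(\ell_I,\vec0)$. Suppose it holds for $(\ell,u)$, and consider an applicable instruction $(\ell,\mathrm{op},i,\ell')$. Since $D$ is finite and the functions $\rk_i$ are monotone, we may choose the frame $(\ell,x)$ maximal in $D$. Then $x_i\in\Theta_i$.
\begin{itemize}
\item For a reset, take $(\ell',x[i\leftarrow0])\in D$.
\item For an increment, take $(\ell',x+\mathbf e_i)\in D$. Here $\rk_i(x_i+1)=\rk_i(x_i)+1$, because $x_i\in\Theta_i$.
\item For a decrement we have $\rk_i(x_i)\ge u_i\ge1$. Let $\theta$ be the largest element of $\Theta_i$ below $x_i$. Pick $(\ell^*,y)\in D$ with $y_i=\theta$ and $(\ell^*,y+\mathbf e_i)\notin D$. As $x_i\ge\theta+1$ and $D$ is downward closed, the second alternative in~\eqref{eq-exchange} fails. So $(\ell',x[i\leftarrow\theta])\in D$, and $\rk_i(\theta)=\rk_i(x_i)-1\ge u_i-1$.
\end{itemize}
In each case the other counters are unchanged, which proves the claim.
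\end{proof}

\subsubsection{Proof of Corollary~\ref{cor-schemes}}

\begin{proof}
Fix a reset machine $\mach$. We use terminals $\wedge$ of the required arities for Player~$1$, a binary terminal $\vee$ for Player~$0$, a unary terminal $\mathsf a$, and a constant $\mathsf e$. All nodes not labeled $\mathsf a$ are in $F$. A counter value $m$ is represented by the term $\mathsf a^m\mathsf e$.

Let $\bar x$ and $\bar y$ be $n$-tuples of variables of the ground type $o$, let $\bar{\mathsf e}$ be $n$ copies of $\mathsf e$, and let $\bar k=(k_\ell)_{\ell\in L}$ be variables of type $o^n\to o$. The nonterminals are $S$, $E$, $T_\ell$ and $R_{\ell,\ell^*}$ for $\ell,\ell^*\in L$. The start rule is $S\to T_{\ell_I}\,E\cdots E\,\bar{\mathsf e}$, and $E\,\bar x\to\mathsf e$.

The term $T_\ell\,\bar k\,\bar x$ rewrites to a node $\wedge$ with the following children:
\begin{itemize}
\item $x_1,\dots,x_n$;
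\item $T_{\ell'}\,\bar k\,\bar x[i\leftarrow\mathsf a\,x_i]$ for each instruction $(\ell,\mathrm{inc},i,\ell')$;
\item $T_{\ell'}\,\bar k\,\bar x[i\leftarrow\mathsf e]$ for each instruction $(\ell,\mathrm{reset},i,\ell')$;
\item $T_{\ell_I}\,(R_{\ell,\ell^*}\,\bar k\,\bar x)_{\ell^*\in L}\,\bar{\mathsf e}$ and $k_\ell\,\bar x$.
\end{itemize}
The term $R_{\ell,\ell^*}\,\bar k\,\bar x\,\bar y$ rewrites to a node $\wedge$ with the child $T_{\ell^*}\,\bar k\,\bar y$ and, for each instruction $(\ell,\mathrm{dec},i,\ell')$, the child
\[\bigl(T_{\ell'}\,\bar k\,\bar x[i\leftarrow y_i]\bigr)\vee\bigl(T_{\ell^*}\,\bar k\,\bar y[i\leftarrow x_i]\bigr).\]

This scheme has order two. A term $T_\ell\,\bar k\,\bar x$ represents a position of the exchange game with top frame $(\ell,\bar x)$, the lower frames being stored in $\bar k$. The generated tree is the unfolding of the exchange game, with two additional options for Player~$1$. He may leave the bottom frame, which ends in $\mathsf e$. He may also descend into a counter $\mathsf a^m\mathsf e$ of the top frame, which gives a play of value $m+1$. All other plays have value $1$, and all plays are winning.

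Every frame is a top frame when it is created. So by Lemma~\ref{lem-exchange} the value at the root is $\bnd(\mach)+1$. Finally, finiteness of this value is expressed by an alternating B-automaton with one counter that branches according to the labels and increments at $\mathsf a$.
\end{proof}

\end{document}
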